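# A freezing transition for random networks with prescribed first return times

Claude

*Autonomous unpublished manuscript*

## Abstract

Thapar, Lambiotte, and Cantwell randomize a network by sampling graphs with weight $e^{-\beta d}$, where $d$ compares first return time distributions (FRTDs) node by node. In their simulations the samples collapse onto the target as $\beta$ grows. We prove that this collapse is a phase transition when the target is a random network whose prescribed degrees are bounded, at least three, and not almost all equal. First, we show that FRTD distance controls edit distance, against every graph with the same number of edges, and that the best possible factor is $\exp(\Theta(\sqrt{\log n}))$. Second, we locate the collapse at $\beta=n\exp(\Theta(\sqrt{\log n}))$. Third, for large enough degrees we prove that it is discontinuous: across a window of width $n^{o(1)}$, the number of target edges missing from a sample falls from order $n$ to $n^{o(1)}$. Finally, we show that parallel tempering then needs $n^{\Omega(n)}$ steps to mix, although $\exp(O(\sqrt{\log n}))$ observed return times per node reveal almost the whole network in polynomial time.

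## 1. Introduction

Null models are a basic tool of network science. To judge whether a feature of a network is surprising, one compares the network with random graphs that share some of its statistics. Too few constraints give unrealistic samples, and too many give copies of the original. Much depends on what happens between these extremes.

Thapar, Lambiotte, and Cantwell [1] proposed a model that spans this range. They represent each node by the distribution of the time a random walk takes to come back to it, and they average the total variation distances between these distributions to get a distance $d(G,G')$ between graphs. Given a target $G$ with $n$ nodes and $m$ edges, they draw an $m$-edge graph $G'$ with probability proportional to $e^{-\beta d(G,G')}$.

Their work raises three questions. Its premise is that graphs with nearby FRTDs resemble each other, but its theorems concern exact equality only. Its simulations show a sudden loss of entropy that looks like a phase transition. And its sampler becomes very slow on large networks.

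Related results mostly treat exact data. Benjamini et al. [2] asked what return times at one node reveal. Fuhlbrück et al. [3] showed that short closed walks distinguish the nodes of almost every graph, and Xiang [4] proved that almost every graph is determined by its generalized spectrum. Liu et al. [5] study how far the later return probabilities of two nodes can differ when the early ones agree. Shotgun assembly [6] reconstructs a sparse graph from whole neighborhoods, which carry far more information than an approximate FRTD. Discontinuous transitions are known for exponential random graphs with a few global statistics [7], whereas here every node carries its own constraint.

In this work we answer the three questions for random targets with given degrees. Suppose the degrees are comparable to $k\ge3$, and put

$$\Lambda=\sqrt{k\log k\,\log n}.$$

First, we prove that with high probability *every* $m$-edge graph $G'$ satisfies

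$$|E(G)\setminus E(G')|\le e^{C\Lambda}\bigl(1+n\,d(G,G')\bigr).$$

The graph $G'$ may have hubs, many short cycles, or several components. The exponent is optimal up to its constant, because very many graphs within FRTD distance $e^{-c\Lambda}$ are far from every relabeling of $G$.

Second, we use this inequality to analyze the ensemble. For $n\ll\beta\le ne^{c\Lambda}$ the samples match the FRTDs of the target with vanishing error, yet keep most of their entropy. For $\beta\ge ne^{C\Lambda}$ they agree with the target on all but $n^{o(1)}$ edges. Our main result, Theorem 3.2, shows that for large $k$ the ensemble freezes in a single jump.

Finally, we consider computation. The jump defeats parallel tempering, whatever temperatures are used below the critical point. On the other hand, we give a fast randomization procedure for moderate precision, and we determine how many observed return times are needed to reconstruct the target.

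## 2. Theory

### 2.1. Notation and background

Graphs are simple and have node set $\{1,\dots,n\}$. We write $\mathbf A$ and $\mathbf D$ for the adjacency and degree matrices, and $\partial i$ for the set of neighbors of $i$. For the walk started at $i$, let $f_i(t)$ be the probability of a first return at time $t$, and let $p_i(t)$ be the probability of being at $i$ at time $t$. With $F_i(z)=\sum_t f_i(t)z^t$, the renewal equation gives

$$g_i(z):=\bigl[(\mathbf D-z\mathbf A)^{-1}\bigr]_{ii}=\frac1{d_i}\sum_{t\ge0}p_i(t)z^t=\frac1{d_i(1-F_i(z))}.\tag{2.1}$$

An isolated node is omitted from these matrices and is assigned $f_i(1)=1$. Primed quantities refer to a second graph $G'$.

Let $\mathcal M$ be the set of graphs with $m$ edges. We compare two distances on $\mathcal M$:

$$d(G,G')=\frac1n\sum_i d(f_i,f_i'),\qquad r(G,G')=|E(G)\setminus E(G')|,$$

where $d(f,f')=\frac12\sum_t|f(t)-f'(t)|$. The number of graphs at edit distance exactly $r$ from a given graph is at most

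$$\binom mr\binom{n^2}r\le\min\{n^{4r},\,n^re^{O(n)}\}.\tag{2.2}$$

**The target.** Fix an integer $k\ge3$ and reals $\theta>1$ and $\alpha>0$. For each $n$ take degrees with even sum $2m$ such that

$$k\le d_i\le\Delta:=\lfloor\theta k\rfloor,$$

and such that no value is taken by more than $(1-\alpha)n$ nodes. In particular $\Delta\ge4$. Let $\mathcal D$ be the set of graphs with these degrees, let $N=|\mathcal D|$, and let the target $G$ be uniform on $\mathcal D$.

Throughout, $n$ is large, and "with high probability" means with probability tending to one as $n\to\infty$. Positive constants $c$ and $C$ depend only on $\theta$ and may change from line to line. Constants in $O(\cdot)$ may depend on all the fixed parameters.

We generate $G$ by pairing half-edges uniformly at random. For bounded degrees the result is simple with probability bounded away from zero, and each simple graph comes from $\prod_i d_i!$ pairings [8]. Hence

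$$N=\Theta\!\left(\frac{(2m-1)!!}{\prod_i d_i!}\right)=n^me^{O(n)},\qquad|\mathcal M|=n^me^{O(n)}.\tag{2.3}$$

**Two settings.** We will run the same argument twice. The parameter $h$ is the number of neighbors of a node that may change, and $r_0$ is the largest edit distance considered.

- In the *global setting*, $h=\Delta$ and $r_0=m$.
- In the *local setting*, we fix $0<\kappa\le1$ and assume $k\ge16/\kappa$. We put $h=\lceil\kappa k\rceil$ and $r_0=\gamma m$, where
$$\sigma=\Bigl(\frac{\kappa}{8e^2\theta^2}\Bigr)^2,\qquad\gamma=\frac{\kappa\sigma}{2\theta}<\frac1{1000}.$$

In either setting, put

$$T=\Bigl\lceil4\sqrt{h\log n/\log(k-1)}\Bigr\rceil,\quad K=2T+2,\quad\eta=\Delta^{-6T},\quad\ell=\lfloor(\log n)^{3/4}\rfloor.$$

Since $\log\Delta\le C\log k$ and $\log(k-1)\ge\frac12\log k$, we have

$$\Delta^T\le\exp\bigl(C\sqrt{h/k}\,\Lambda\bigr).\tag{2.4}$$

A cycle is *short* if its length is at most $K$. A node is *tree-like* if its ball of radius $\ell$ is a tree. The following standard facts are proved in Appendix A.

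**Lemma 2.1.** *There is $\lambda_*<1$, independent of $n$, such that with high probability:*

*(a) $G$ is connected, and every eigenvalue of $\mathbf D^{-1}\mathbf A$ other than $1$ has modulus at most $\lambda_*$;*

*(b) no subgraph on at most $\ell$ nodes has more edges than nodes;*

*(c) at most $\Delta^{4T}$ nodes lie on short cycles, and all but $\sqrt n$ nodes are tree-like;*

*(d) in the local setting, every set $U$ of at most $\sigma n$ nodes spans at most $h|U|/4$ edges.*

*Moreover, if $\Delta^{4T}\le j\le m/(2K)$, a random pairing contains $j$ node-disjoint short cycles with probability at most $e^{-j}$.*

### 2.2. First return times at neighboring nodes

The FRTD of a node is tied to those of its neighbors by an algebraic identity. For trees the identity is due to Aomoto [9], and it is a form of the message passing equations in [10]. Define

$$\Phi(x)=\tfrac12\bigl(\sqrt{1+4x}-1\bigr)=x-x^2+2x^3-\cdots$$

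and, for a set $J$ of candidate neighbors of $i$,

$$R(i,J)=d_ig_i-1-\sum_{j\in J}\Phi(z^2g_ig_j).$$

For a power series, let $\|\cdot\|$ denote the largest modulus of its coefficients of order at most $K$.

**Lemma 2.2.** *In any graph, if a non-isolated node $i$ lies on no short cycle, then $\|R(i,\partial i)\|=0$.*

*Proof.* Let $\Gamma=(\mathbf D-z\mathbf A)^{-1}$ and $j\in\partial i$. The inverse of the $2\times2$ block of $\Gamma$ on $\{i,j\}$ is a Schur complement of $\mathbf D-z\mathbf A$. Its off-diagonal entry is $-z$ minus a sum over walks from $i$ to $j$ through the other nodes. All such walks have length at least $K$. Therefore

$$\Gamma_{ij}\equiv z\,(g_ig_j-\Gamma_{ij}^2)\pmod{z^K}.$$

So $y=z\Gamma_{ij}$ satisfies $y+y^2\equiv z^2g_ig_j$, and hence $y\equiv\Phi(z^2g_ig_j)$, modulo $z^{K+1}$. Substitute this into $d_ig_i-z\sum_{j\in\partial i}\Gamma_{ij}=1$. ∎

The identity becomes a test for neighbors once we know that wrong candidates fail it by a definite margin. We prove this by exposing a neighborhood one level at a time, as Bollobás did for distance sequences [11]. Level $t$ contributes a probability that is exponentially small in $t$, which is the source of the scale $\sqrt{\log n}$.

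We use the Kolmogorov–Rogozin inequality [12]. Suppose each of $\nu$ independent real variables lies in any interval of length $L$ with probability at most $1-\delta$. Then their sum lies in any interval of length $L$ with probability at most $C_0/\sqrt{\delta\nu}$, where $C_0$ is absolute.

**Lemma 2.3.** *With high probability, for every node $i$, every set $J\not\ni i$ with $2\le|J|\le2h$, and every choice of signs,*

$$\Bigl\|\sum_{j\in J}\pm\Phi(z^2g_ig_j)\Bigr\|>\Delta^{-2T-4}.\tag{2.5}$$

*Proof.* Put $S=J\cup\{i\}$. Call a half-edge at a node of $J$ *free* if every non-backtracking walk of length at most $2T$ that starts along it is self-avoiding and meets $S$ only at its start.

Under Lemma 2.1(b), a free half-edge always exists. If not, choose an offending walk for each half-edge at $J$, and stop it when it first meets $S$ or itself. In the union of these walks, nodes of $J$ have degree at least three and nodes outside $S$ have degree at least two. The node $i$, if present, has degree at least one. Twice the excess of edges over nodes is then at least $|J|-1>0$. The union has $O(T)\le\ell$ nodes, which is a contradiction.

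Now fix $i$, $J$, the signs, and a half-edge $x$ at some $j\in J$. In the pairing model, we bound the probability that the graph is simple, $x$ is free, and (2.5) fails.

First explore from $S$ to depth $T$ without leaving along $x$, and condition on the outcome. Then explore through $x$ to depth $T$. If $x$ is free, it is still unpaired after the first stage, and every step of the second stage finds a new node.

Let $q_a$ be the fraction of all half-edges that belong to nodes of degree $a$. Only $n^{o(1)}$ pairs are exposed. The probability that the second stage finds only new nodes, with successive degrees $a_1,a_2,\dots$, is therefore at most $2\prod_u q_{a_u}$. At the cost of a factor two, we may treat the branch through $x$ as a tree with independent degrees of law $q$. Our assumptions give $\max_aq_a\le1-\alpha/\theta$.

For $1\le t\le T$, consider the coefficient of $z^{2t+2}$ in (2.5). It involves only closed walks of length at most $2t$ from $S$. A node $v$ at level $t$ of the branch lies on just one of these, the walk from $j$ straight to $v$ and back. That walk enters only through the linear term of $\Phi(z^2g_ig_j)$. The coefficient thus has the form

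$$Y_t\pm\sum_{v\text{ at level }t}\frac{w_v}{d_v},\qquad w_v=\frac1{d_id_j^2}\prod_u\frac1{d_u^2}\ge\Delta^{-2t-1},$$

where $u$ runs over the nodes strictly between $j$ and $v$. Both $Y_t$ and the weights $w_v$ are determined by the earlier levels.

There are at least $(k-1)^{t-1}$ summands, and distinct values of any summand differ by more than $\Delta^{-2T-3}$. Given the earlier levels, the Kolmogorov–Rogozin inequality shows that the coefficient has modulus at most $\Delta^{-2T-4}$ with probability $O((k-1)^{-(t-1)/2})$. Multiplying over $t$ gives

$$e^{O(T)}(k-1)^{-T(T-1)/4}\le n^{-4h+o(1)}.$$

There are $O(n^{2h+1})$ choices of $i$, $J$, signs, and $x$, so a union bound finishes the proof. ∎

We call a graph in $\mathcal D$ *typical* if it satisfies Lemma 2.1(a)–(d) and the conclusion of Lemma 2.3. For a typical graph the test tolerates errors.

**Lemma 2.4.** *Let $G$ be typical and let $i$ lie on no short cycle. Let $J\not\ni i$ satisfy $|J|=d_i$ and $|J\setminus\partial i|\le h$. For $u\in J\cup\{i\}$, let $f'_u$ be a distribution on the positive integers that is within total variation $\eta$ of $f_u$ once all times above $K$ are merged. Form $R'(i,J)$ from the series $g_u'=1/(d_u(1-F_u'))$. Then*

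$$\|R'(i,J)\|\le5^K\eta\quad\text{if and only if}\quad J=\partial i.$$

*Proof.* Coupling successive return times gives $|p_u(t)-p_u'(t)|\le K\eta$ for $t\le K$. A coefficient of order at most $K$ in $(z^2g_ig_j)^a$ is a sum of at most $2^K$ products, each of at most $K$ numbers in $[0,1]$. Only $a\le K/2$ matters, and the corresponding coefficient of $\Phi$ has modulus at most $4^a\le2^K$. Hence

$$\|R'(i,J)-R(i,J)\|\le(K+\Delta K^34^K)\eta\le5^K\eta.$$

If $J=\partial i$, Lemma 2.2 gives the result. Otherwise $R(i,J)-R(i,\partial i)$ is a signed sum of the form (2.5), taken over the symmetric difference of $J$ and $\partial i$. So $\|R(i,J)\|>\Delta^{-2T-4}$, which exceeds $2\cdot5^K\eta$ because $\Delta\ge4$. ∎

### 2.3. FRTD distance and edit distance

Given $G'\in\mathcal M$, call node $i$ *close* if $d(f_i,f_i')\le\eta$.

**Lemma 2.5.** *Let $G$ be typical and let $r=r(G,G')\le2r_0$. Suppose every node outside a set $B$ is close and has the same degree in both graphs. If $W$ nodes lie on short cycles of $G'$, then*

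$$r\le2\Delta\bigl((\Delta+1)|B|+W+\Delta^{4T}\bigr).$$

*Proof.* The graphs have equally many edges, so the degrees of $B$ in $G'$ sum to at most $\Delta|B|$. Exclude $B$, its neighbors in $G'$, and the nodes on short cycles of either graph. By Lemmas 2.2 and 2.4, each remaining node loses either none or more than $h$ of its edges in passing from $G$ to $G'$.

Let $U$ be the set of nodes that lose more than $h$ edges. In the global setting $U$ is empty. In the local setting $|U|\le2r/h\le\sigma n$, so $U$ spans at most $h|U|/4\le r/2$ edges of $G$. In both cases at least $r/2$ lost edges have an endpoint outside $U$. That endpoint is an excluded node, and each node loses at most $\Delta$ edges. ∎

An arbitrary competitor can escape this lemma by having the wrong degrees or many short cycles. Kac's formula does not settle the first problem, because distributions that are close in total variation may have very different means. We use a zero–one law instead.

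**Lemma 2.6.** *Let $G$ be typical and $G'\in\mathcal M$. Either $d_j'=d_j$ at every close node, or $d_j'<d_j$ at every close node.*

*Proof.* Let $\tau$ be the first return time to $j$ in $G$, and let $\pi_j=d_j/2m$. By Lemma 2.1(a),

$$\frac1{1-F_j(z)}=\frac{\pi_j}{1-z}+\psi(z),$$

where $\psi$ is analytic at $1$ and $\psi(1)=O(1)$. Expanding at $z=1$ gives $\mathbb E\tau=1/\pi_j$ and $\mathbb E\tau(\tau-1)=2\psi(1)/\pi_j^2=O(n^2)$.

Put $t=\lceil n/\sqrt\eta\rceil$, and start a walk on $G'$ from the stationary law $d_v'/2m$. Decomposing by the last visit shows that it visits $j$ in a given window of $u$ consecutive times with probability $(d_j'/2m)\,\mathbb E\min(\tau',u)$. If $j$ is close and $t\le u\le4t$, then

$$\mathbb E\min(\tau',u)=\frac{2m}{d_j}+O(n^2/u)+O(u\eta)=(1+o(1))\frac{2m}{d_j}.$$

The probability of a visit is therefore $(1+o(1))x_j$, where $x_j=d_j'/d_j$. Since the $d_j$ are bounded integers, $x_j\le1$. A close node is not isolated, so also $x_j\ge1/\Delta$.

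Suppose $i$ and $j$ are close and $x_i=1$. Let $\zeta$ be the first time, from $t$ onward, at which the walk is at $i$. Then $\zeta<2t$ with probability $1-o(1)$. Let $E_1$ and $E_2$ be the events that the walk visits $j$ during $[0,t)$ and during $[\zeta,\zeta+2t)$. Given $\zeta<2t$, they are independent by the strong Markov property.

On the other hand, visits to $j$ during $[0,t)$, $[2t,3t)$, and $[0,4t)$ all have probability $x_j+o(1)$. These three events therefore coincide up to probability $o(1)$. When $\zeta<2t$, we have

$$[2t,3t)\subseteq[\zeta,\zeta+2t)\subseteq[0,4t),$$

so $E_1$ and $E_2$ also coincide up to probability $o(1)$. Thus $x_j=x_j^2+o(1)$, which forces $x_j=1$. ∎

We remove the remaining competitors by counting. Typical graphs have well separated FRTDs, so one competitor can imitate only a few of them. Competitors with hubs or many short cycles are too rare to imitate a noticeable fraction of all targets.

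**Theorem 2.7.** *In either setting, put $M=\Delta^{18T}$. With high probability, every $G'\in\mathcal M$ with $r(G,G')\le r_0$ satisfies*

$$r(G,G')\le M\bigl(1+n\,d(G,G')\bigr).\tag{2.6}$$

*In particular, $r(G,G')\le e^{C\Lambda}(1+n\,d(G,G'))$ for all $G'\in\mathcal M$.*

*Proof.* Say that $G'$ *$b$-imitates* a typical graph $G$ if $r(G,G')\le r_0$ and at most $b$ nodes have $d(f_i,f_i')>\eta/2$.

Suppose $G'$ $b$-imitates both $G_1$ and $G_2$. Then $r(G_1,G_2)\le2r_0$, and all but $2b$ nodes are close between $G_1$ and $G_2$. Lemma 2.5 gives $r(G_1,G_2)=O(b+\Delta^{4T})$. By (2.2), any one graph $b$-imitates at most

$$n^{O(b+\Delta^{4T})}\tag{2.7}$$

typical graphs. Put $b_*=\lfloor n\Delta^{-10T}\rfloor$.

*Competitors with hubs.* Let $\mathcal H\subseteq\mathcal M$ consist of the graphs in which some set of at most $b_*$ nodes meets at least $x=\lceil n/4\rceil$ edges. By (2.3),

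$$|\mathcal H|\le2^n\binom{nb_*}{x}\binom{n^2}{m-x}\le Ne^{O(n)}\Delta^{-10Tx}.$$

For $b=b_*$, the quantity (2.7) is $e^{o(n)}$. Since $T\to\infty$, only $o(N)$ typical graphs are $b_*$-imitated by a member of $\mathcal H$.

*Competitors with many short cycles.* For $0\le b\le b_*$, put

$$j_b=(b+\Delta^{4T})\lceil\log^2n\rceil\le\frac m{2K}.$$

Let $\mathcal C_b\subseteq\mathcal M$ consist of the graphs $G'$ for which there is a set $B$ of at most $b$ nodes such that $d_i'=d_i$ outside $B$ and $G'-B$ contains $j_b$ node-disjoint short cycles.

Each such graph is obtained by choosing $B$, reassigning the half-edges of $B$ among its nodes, and choosing a pairing with $j_b$ disjoint short cycles. The first two steps allow $n^{O(b)}$ choices. Each graph arises from at least $\prod_id_i!/(\Delta!)^b$ pairings. Lemma 2.1 and (2.3) therefore give

$$|\mathcal C_b|\le Nn^{O(b+1)}e^{-j_b}.$$

Multiplying by (2.7) and summing over $b$ gives $o(N)$.

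With high probability, then, $G$ is typical, is not $b_*$-imitated from $\mathcal H$, and is not $b$-imitated from any $\mathcal C_b$. Fix such a $G$ and a graph $G'$ with $r=r(G,G')\le r_0$. Let $B$ be the set of nodes with $d(f_i,f_i')>\eta/2$. Its size satisfies

$$b=|B|\le2\Delta^{6T}n\,d(G,G').\tag{2.8}$$

If $b>b_*$, then $r\le m\le\Delta^{11T}b$.

Suppose $b\le b_*$. In the second alternative of Lemma 2.6, the degrees of $B$ in $G'$ would sum to at least $n-b\ge n/2$, which would put $G'$ in $\mathcal H$. So the degrees agree outside $B$.

Since $G'\notin\mathcal C_b$, a maximal family of disjoint short cycles in $G'-B$ has fewer than $j_b$ members. Together with $B$, its nodes form a set $Y$ that meets every short cycle, and $|Y|\le b+Kj_b$. The degrees of $Y$ sum to at most $\Delta|Y|$, and all other degrees are at most $\Delta$. Hence at most $|Y|\Delta^K\le\Delta^{7T}(1+b)$ nodes lie on short cycles of $G'$. Lemma 2.5 now gives $r\le\Delta^{8T}(1+b)$.

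In both cases (2.8) yields (2.6). The last assertion is the global setting combined with (2.4). ∎

### 2.4. The limit of resolution

We now show that the exponent $\Lambda$ cannot be reduced. Here "typical" refers to the global setting. Put $\rho=2\sqrt{k-1}/k$. For $1\le s\le\Lambda$, let $t_0=t_0(s)$ be the least integer with $\rho^{t_0}/(1-\rho)\le e^{-s}/12$. Then $t_0\le1+Cs/\log k$.

**Lemma 2.8.** *Consider two tree-like nodes of equal degree, each in a typical graph. If $\sum_{t\le t_0}|p(t)-p'(t)|\le e^{-s}/12$, then their full FRTDs satisfy $d(f,f')\le e^{-s}/2$.*

*Proof.* Equation (2.1) gives

$$F-F'=(1-F)(1-F')\sum_t\bigl(p(t)-p'(t)\bigr)z^t.$$

The $\ell^1$ norm of the coefficients is submultiplicative, and it equals $2$ for $1-F$ and for $1-F'$. So $d(f,f')\le2\sum_t|p(t)-p'(t)|$.

Within a tree of minimum degree $k$, each step moves toward the starting node with conditional probability at most $1/k$. A return at time $t$ needs $t/2$ such steps, so Chernoff's bound gives $p(t),p'(t)\le\rho^t$ for $t\le\ell$. The times $t_0<t\le\ell$ thus contribute at most $e^{-s}/12$ to the sum.

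The two stationary probabilities agree, so $|p(t)-p'(t)|\le2\lambda_*^t$. The times $t>\ell$ contribute $O(\lambda_*^\ell)\le e^{-s}/12$. ∎

Give each tree-like node a *label* consisting of its degree and the values $p(1),\dots,p(t_0)$, rounded down to multiples of $e^{-s}/(12t_0)$. Give the other nodes a special label. A given node has at most $e^{H(s)}$ possible labels, where

$$H(s)=C_1\Bigl(s+\frac{s^2}{\log k}\Bigr)$$

and $C_1$ is absolute. Since $m\ge kn/2$, we can fix an absolute constant $0<c_0<1$ such that

$$s_0=\lfloor c_0\Lambda\rfloor\quad\text{satisfies}\quad nH(s_0)\le0.01\,m\log n.\tag{2.9}$$

Call $G'\in\mathcal M$ *remote* if every relabeling of it lacks more than $m/5$ edges of $G$. As $n\le2m/3$, the number of graphs that are not remote is at most

$$n!\,n^{m/5}e^{O(n)}\le n^{0.9m}.\tag{2.10}$$

**Theorem 2.9.** *With high probability, for every integer $1\le s\le\Lambda$, at least $Ne^{-nH(s)}/n$ graphs $G'\in\mathcal D$ have $d(G,G')\le e^{-s}$. In particular, the set $\mathcal L$ of remote graphs with $d(G,G')\le e^{-s_0}$ has at least $n^{0.98m}$ members.*

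*Proof.* Group the typical graphs by their vectors of labels. By Lemma 2.8, two graphs in the same group are at FRTD distance at most $e^{-s}/2+n^{-1/2}\le e^{-s}$. Groups with fewer than $Ne^{-nH(s)}/n$ members contain at most $N/n$ graphs in total. A union bound over $s$ proves the first assertion. The second follows from (2.3), (2.9), and (2.10). ∎

## 3. Network randomization

We now turn to the ensemble of [1],

$$P_\beta(G')=\frac{e^{-\beta d(G,G')}}{Z(\beta)},\qquad G'\in\mathcal M.$$

The target has weight one, so $Z(\beta)\ge1$. The entropy is $\log Z(\beta)+\beta\,\mathbb E_\beta d$, and the specific heat is $\beta^2\operatorname{Var}_\beta d$. Let $M_1\le e^{C\Lambda}$ be the value of $M$ in the global setting, and put

$$\beta_0=ne^{s_0},\qquad\beta_1=10M_1n\log n.$$

Both lie between $ne^{c\Lambda}$ and $ne^{C\Lambda}$.

### 3.1. The two phases

**Theorem 3.1.** *For every $k\ge3$, with high probability the target has the following properties.*

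*(i) If $0\le\beta\le\beta_0$, the entropy is at least $0.97\,m\log n$, and a sample is remote with probability at least $1-n^{-2}$.*

*(ii) If $3n\le\beta\le\beta_0$, then with probability at least $1-e^{-n}$ a sample satisfies*
$$d(G,G')=O\Bigl(\frac n\beta\log^2\frac\beta n\Bigr).$$

*(iii) If $\beta\ge\beta_1$, a sample satisfies $r(G,G')\le2M_1=n^{o(1)}$ with probability at least $1-n^{-2}$.*

*Proof.* For $\beta\le\beta_0$, Theorem 2.9 gives $Z(\beta)\ge|\mathcal L|e^{-n}\ge n^{0.97m}$. Every graph then has probability at most $n^{-0.97m}$. Together with (2.10), this proves (i).

For (ii), take $s=\lceil\log(\beta/n)\rceil$. Theorem 2.9 gives $Z(\beta)\ge Ne^{-nH(s)-2n}$, and so

$$P_\beta(\beta d\ge x)\le\frac{|\mathcal M|e^{-x}}{Z(\beta)}\le\exp\bigl(nH(s)+O(n)-x\bigr).$$

Take $x$ to be a large constant times $ns^2$.

For (iii), observe that (2.6) gives $d\ge r/(2Mn)$ whenever $2M<r\le r_0$. In either setting, if $\beta\ge10Mn\log n$, then (2.2) gives

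$$\sum_{G':\,2M<r(G,G')\le r_0}e^{-\beta d(G,G')}\le\sum_{r>2M}n^{4r}n^{-5r}\le n^{-M}.\tag{3.1}$$

The global setting yields (iii). ∎

### 3.2. The transition

Theorem 3.1 would still allow the samples to approach the target gradually. To exclude this we use the local setting. Testing a small change in a neighborhood takes much less precision than testing an arbitrary one. As a result, intermediate graphs are already suppressed while remote graphs still dominate the ensemble.

**Theorem 3.2.** *For every $\theta$ there are $k_0$ and $\gamma>0$ such that the following holds for $k\ge k_0$. With high probability there are a critical value $\beta_c=\beta_c(G)$ and a width $w\le e^{C\Lambda}$ with*

$$c\sqrt{k\log k\log n}\le\log\frac{\beta_c}n\le C\sqrt{k\log k\log n},$$

*such that*

$$P_\beta\bigl(r(G,G')>\gamma m\bigr)\ge1-n^{-2}\qquad\text{for all }0\le\beta\le\beta_c-w,$$

$$P_\beta\bigl(r(G,G')\le e^{C\Lambda}\bigr)\ge1-n^{-2}\qquad\text{for all }\beta\ge\beta_c+w.$$

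*Across this window the entropy falls from at least $n^{1-o(1)}$ to at most $n^{o(1)}$. Inside it the specific heat reaches at least $n^{2-o(1)}$.*

*Proof.* By (2.4), we can choose $\kappa$, depending only on $\theta$, so that the value $M_0$ of $M$ in the local setting satisfies $M_0\le e^{s_0/2}$. Set $k_0=16/\kappa$, and let $\gamma$ be as in Section 2.1. Note that $M_0\le M_1$. Assume the conclusions of Theorem 2.7 in both settings, and those of Theorem 2.9.

Split the partition function as

$$Z=Z_{\rm near}+Z_{\rm mid}+Z_{\rm far},$$

according to whether $r\le2M_0$, $2M_0<r\le\gamma m$, or $r>\gamma m$. We have $\beta_0\ge10M_0n\log n$. So for every $\beta\ge\beta_0$, equations (2.2) and (3.1) give

$$1\le Z_{\rm near}\le n^{9M_0},\qquad Z_{\rm mid}\le n^{-M_0}.\tag{3.2}$$

By the global form of (2.6), every far graph has

$$d(G,G')\ge\delta:=\frac{\gamma}{2M_1}.$$

Thus $Z_{\rm far}$ is continuous and strictly decreasing, with

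$$Z_{\rm far}(\beta+x)\le e^{-\delta x}Z_{\rm far}(\beta)\qquad(x\ge0).\tag{3.3}$$

Remote graphs are far, so $Z_{\rm far}(\beta_0)\ge n^{0.97m}$. The global form of (3.1) gives $Z_{\rm far}(\beta_1)<1$. Define $\beta_c\in(\beta_0,\beta_1)$ by $Z_{\rm far}(\beta_c)=1$, and put $w=M_1^3$.

If $\beta\ge\beta_c+w$, then (3.3) gives $Z_{\rm far}\le\exp(-\gamma M_1^2/2)$. By (3.2), a sample is near with probability at least $1-n^{-2}$.

If $\beta_0\le\beta\le\beta_c-w$, then $Z_{\rm far}\ge\exp(\gamma M_1^2/2)\ge n^{9M_0+3}$. A sample is therefore far with probability at least $1-n^{-2}$. For $\beta\le\beta_0$, the same conclusion follows from Theorem 3.1(i).

At $\beta_c-w$ we have $\mathbb E_\beta d\ge\delta/2=n^{-o(1)}$, so the entropy is at least $\beta\,\mathbb E_\beta d\ge n^{1-o(1)}$. At $\beta_c+w$ the entropy is at most

$$\log2+9M_0\log n+n^{-2}\log|\mathcal M|=n^{o(1)},$$

and hence $\mathbb E_\beta d\le n^{-1+o(1)}$. Finally, $\operatorname{Var}_\beta d=-\partial_\beta\mathbb E_\beta d$. By the mean value theorem, this variance is at least $n^{-o(1)}$ somewhere in the window. ∎

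### 3.3. Sampling and reconstruction

The sampler in [1] runs several replicas at different values of $\beta$. In one step each replica replaces at most two edges, or replicas exchange temperatures, and the product of the measures $P_\beta$ is preserved. Discontinuous transitions are known to obstruct tempering in spin systems [13], and gaps in the overlap with a planted solution are a familiar barrier to local search [14]. The same mechanism operates here.

**Corollary 3.3.** *Let $k\ge k_0$. With high probability, every such chain with at most $e^n$ replicas, one of which has $\beta\ge\beta_c+w$, has mixing time at least $n^{m/2}$.*

*Proof.* Put $\mathcal A=\{r>\gamma m-2\}$ and $\mathcal B=\{\gamma m-2<r\le\gamma m\}$. A replica can leave $\mathcal A$ only from $\mathcal B$. By the local form of (2.6), every graph in $\mathcal B$ has

$$d(G,G')\ge\frac{\gamma m-2}{2M_0n}\ge e^{-s_0}.$$

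So at every $\beta\ge0$, each graph in $\mathcal L\subseteq\mathcal A$ weighs at least as much as each graph in $\mathcal B$. Hence

$$P_\beta(\mathcal B\mid\mathcal A)\le|\mathcal B|/|\mathcal L|\le n^{-0.9m}.$$

Start the chain from its stationary law conditioned on all replicas lying in $\mathcal A$, and kill it when this first fails. At every time, the law of the killed chain is bounded above by the initial law. The probability of being killed within $n^{m/2}$ steps is therefore at most $n^{m/2}e^nn^{-0.9m}=o(1)$. But by Theorem 3.2, the stationary probability that all replicas lie in $\mathcal A$ is at most $n^{-2}$. ∎

At moderate precision, a network can be randomized without a Markov chain. The next construction adapts the colored configuration model of Stamm et al. [15]. It uses rounded messages as colors in place of neighborhood types.

**Proposition 3.4.** *For every $k\ge3$, a randomized algorithm takes $G$ and runs in time $n(\log n)^{O(1)}$. With high probability it outputs a remote $G'\in\mathcal D$ with*

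$$d(G,G')\le\exp\bigl(-c\sqrt{\log k\log n}\bigr).$$

*Proof.* Let $s=c\sqrt{\log k\log n}$ and $t_0=t_0(s)$. Represent $G$ by a uniformly chosen pairing, and write $\bar x$ for the partner of a half-edge $x$. For $x$ at node $i$, define

$$a_x(1)=\frac1{d_i},\qquad a_x(t)=\frac1{d_i}\sum_{y\ne x}\ \sum_{u=1}^{t-2}a_{\bar y}(u)\,a_x(t-1-u)\quad(t\ge2),$$

where $y$ runs over the half-edges at $i$. These are the first passage probabilities across $x$ in the universal cover, so $\sum_ta_x(t)\le1$. At a tree-like node, $f_i(t)=d_i^{-1}\sum_xa_{\bar x}(t-1)$ for $2\le t\le t_0$.

Run the recursion up to $t_0$, rounding each new value down to a multiple of $\xi=\lceil12t_0^32^{t_0}e^s\rceil^{-1}$. Call the resulting vectors $\hat a_x$. The largest error $\varepsilon_t$ up to time $t$ obeys $\varepsilon_t\le2\varepsilon_{t-1}+\xi$, so it is at most $2^t\xi$.

Color $x$ by $(\hat a_x,\hat a_{\bar x})$. Then re-pair the half-edges uniformly, subject to matching each color $(a,a')$ with $(a',a)$. By induction on $t$, the new pairing has exactly the same rounded vectors. We have therefore resampled uniformly within one class of a partition of all pairings.

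Repeat until the result is simple. Classes in which simple pairings have proportion below $1/\log n$ contain only an $o(1)$ fraction of all simple pairings. So $\log^2n$ attempts suffice with high probability. The output $G'$ is marginally uniform on $\mathcal D$, and hence typical with high probability.

At a node that is tree-like in both graphs, $|f(t)-f'(t)|\le2^{t_0}\xi$ for $t\le t_0$. Coupling return times gives

$$\sum_{t\le t_0}|p(t)-p'(t)|\le t_0^32^{t_0}\xi\le e^{-s}/12.$$

Lemma 2.8 now yields $d(G,G')\le e^{-s}$.

If $c$ is small, there are at most $(1+1/\xi)^{4mt_0}\le n^{0.01m}$ classes. With high probability, the class of $G$ contains at least a fraction $n^{-0.01m-1}$ of the simple pairings. Each possible output then has conditional probability at most $n^{0.01m+1}/N$. By (2.10), $G'$ is remote with high probability. ∎

In practice FRTDs may have to be estimated by watching random walks. The number of observations required is governed by the same scale as $\beta_c$.

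**Proposition 3.5.** *Let $k\ge3$. Suppose we know the degrees and observe $Q$ independent first return times at each node.*

*(i) If $Q\ge e^{C\Lambda}$, an algorithm running in time $n^{\Delta+1+o(1)}$ finds the neighbors of all but $n^{o(1)}$ nodes, with high probability.*

*(ii) If $Q\le e^{c\Lambda}$, any estimator with values in $\mathcal M$ has probability $o(1)$ of containing $m/10$ edges of $G$.*

*Proof.* For (i), use the global setting and merge all times above $K$. By Hoeffding's inequality, $\eta^{-3}$ observations per node put every empirical distribution within $\eta$ of the truth, with high probability. For each $i$, apply the test of Lemma 2.4 to all sets of size $d_i$. This succeeds at every node that is not on a short cycle.

For (ii), take $Q\le e^{s_0/2}$. For each non-special label at precision $s_0$, fix the FRTD of one node with that label in a typical graph. Independently of $G$, prepare a table of $Q$ samples from that distribution for every pair consisting of a node and a label.

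By Lemma 2.8, the observations can be coupled with the relevant table entries so that the expected number of mismatches is at most

$$nQe^{-s_0}+Q\sqrt n=o(n/\log^2n).$$

Here every observation at a node with the special label counts as a mismatch. Each return time has mean at most $2m$. So with high probability there are at most $n/\log^2n$ mismatches, and every observation is at most $n^4$.

On this event, and given the table, the data take at most $e^{nH(s_0)+o(n)}$ values. By (2.2), each resulting estimate shares $m/10$ edges with at most $n^{0.9m}e^{O(n)}$ targets. The estimator thus succeeds on at most $n^{0.91m}e^{O(n)}=o(N)$ targets. ∎

## 4. Discussion

For sparse random targets, we have identified the precision at which similar FRTDs force similar graphs. At FRTD distance $e^{-c\Lambda}$ there are still about as many unrelated graphs as one could hope for, on a logarithmic scale. At distance $e^{-C\Lambda}$, every graph shares almost all its edges with the target. Since Theorem 2.7 covers all labelings of $G'$, it also bounds the number of edges missed when $G'$ is aligned to $G$ by FRTD cost alone.

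The results account for three numerical observations in [1]: a regime of accurate yet diverse samples, a peak in the specific heat, and a frozen regime in which samples are small perturbations of the target. They also show that truncation matters for large networks. If FRTDs are cut off at a fixed time, the graphs in $\mathcal D$ have only $e^{O(n)}$ distinct embeddings. The counting in Theorem 2.9 then shows that the ensemble never freezes.

Variation in the degrees is essential. In a regular graph all tree-like nodes have the same early return probabilities. The proof of Lemma 2.8 then puts two independent random regular graphs within distance $e^{-\Omega(\ell)}$, so Theorem 2.7 fails for them.

Several questions remain. We locate the change of phase for every $k\ge3$, but we prove that it is discontinuous only for large $k$. We do not know whether $\log(\beta_c/n)/\sqrt{\log n}$ converges, or whether samples just below $\beta_c$ share only $o(m)$ edges with the target. It would also be valuable to treat targets with leaves, hubs, or many triangles, all of which are common in empirical networks.

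## Appendix A. Proof of Lemma 2.1

It suffices to work with a uniform pairing. Any prescribed set of $x\le m/2$ pairs occurs with probability at most $m^{-x}$.

**Cycles.** There are at most $(2m\Delta)^l$ potential cycles of length $l$. The expected number of nodes on cycles of length at most $L$ is therefore at most $L^2(2\Delta)^L$. Since $2\Delta\le\Delta^{3/2}$, this is $o(\Delta^{4T})$ for $L=K$. A node that is not tree-like lies within distance $\ell$ of a cycle of length at most $2\ell+1$, so the expected number of such nodes is $n^{o(1)}$. This proves (c).

Put $\mu=K(2\Delta)^K$. For $j\le m/(2K)$, the expected number of families of $j$ disjoint short cycles is at most $\mu^j/j!$. This is at most $e^{-j}$ when $j\ge\Delta^{4T}$, which proves the final assertion of the lemma.

**Small subgraphs.** A graph with more edges than nodes contains a path together with two further edges joining its ends to nodes of the path. The expected number of such subgraphs on $l$ nodes is at most $n^ll^2\Delta^{2l+2}m^{-l-1}$. The sum over $l\le\ell$ is $n^{-1+o(1)}$, which proves (b).

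**Sparse sets.** Let $u\le\sigma n$ and $y=\lceil hu/4\rceil\ge4u$. A given set of $u$ nodes spans at least $y$ edges with probability at most

$$\binom{\Delta u}y\Bigl(\frac{\Delta u}m\Bigr)^y\le\Bigl(\frac{8e\theta^2u}{\kappa n}\Bigr)^y\le e^{-4u}\Bigl(\frac un\Bigr)^{2u}.$$

Multiplying by $\binom nu$ and summing over $u$ proves (d).

**The spectral gap.** A random pairing with bounded degrees, all at least three, has conductance bounded away from zero with high probability [16, Lemma 5.3]. Cheeger's inequality gives a spectral gap at $1$.

For the other end of the spectrum, note that a fixed bipartition leaves exactly $u$ edges uncut with probability at most

$$\binom mu\frac{(m-u)!}{(2m-2u-1)!!}\le(2m+1)\binom mu2^{u-m}.$$

There are $2^n\le2^{2m/3}$ bipartitions. So with high probability each one leaves at least $m/100$ edges uncut.

Let $\varphi$ be an eigenfunction with eigenvalue $\lambda$ and unit norm under the stationary law. Over a uniformly random edge $ij$, the mean of $(\varphi_i+\varphi_j)^2$ is $2(1+\lambda)$. Since $\bigl||\varphi_i|-|\varphi_j|\bigr|\le|\varphi_i+\varphi_j|$, the gap at $1$ gives $\operatorname{Var}|\varphi|=O(1+\lambda)$. Hence $|\varphi|\ge\frac12$ outside a set of stationary measure $O(1+\lambda)$.

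The signs of $\varphi$ therefore define a bipartition that leaves only an $O(1+\lambda)$ fraction of the edges uncut. It follows that $1+\lambda$ is bounded away from zero, which proves (a). ∎
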